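# Strong Convergence for Split Equality Hammerstein Problems in a Class of Nonreflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit inertial algorithm that converges strongly for every solvable split equality Hammerstein problem whose mappings are monotone and uniformly continuous on bounded sets. Each of the two underlying spaces must be given as the direct sum of a space with Pełczyński's property (V) and a space with property (V\*). This covers reflexive spaces, $C(\Omega)$, $L^1$, $L^\infty$ and their finite products. No compactness or angle-boundedness is assumed. The memory of the algorithm grows, and no rate is claimed. We also show that no Borel measurable method achieves the same conclusion in a certain separable space, even for Lipschitz mappings, or in $c_0\oplus\ell_2$ for bounded continuous mappings.

*2020 Mathematics Subject Classification.* 47H05, 47H30, 47J25, 46B03.

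*Key words and phrases.* Hammerstein equation, monotone mapping, nonreflexive Banach space, properties (V) and (V\*), strong convergence.

## 1. Introduction

Let $X$ be a real Banach space, and write $\langle v,u\rangle$ for the value of $v\in X^*$ at $u\in X$. We call $F:X\to X^*$

(a) *monotone* if $\langle Fa-Fb,a-b\rangle\ge0$ for all $a,b\in X$;

(b) *bounded*, respectively *weakly compact*, if it maps bounded sets to bounded, respectively relatively weakly compact, sets;

(c) *demicontinuous* if it maps norm convergent sequences to weakly convergent ones.

The same terms apply to $K:X^*\to X$. The Hammerstein equation
$$u+KFu=0\tag{1.1}$$
is the abstract form of the integral equation
$$u(t)+\int_\Omega k(t,s)f(s,u(s))\,ds=g(t).\tag{1.2}$$
If $f$ grows faster than every power, then $F$ is not defined on any $L^p$ with $p<\infty$. The natural setting is then a nonreflexive space such as $C(\Omega)$.

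In 1975, Brézis and Browder [4] obtained strongly convergent Galerkin approximations under weak compactness and angle-boundedness assumptions. Angle-boundedness excludes nonzero skew operators. In 2005, Chidume and Zegeye [6] treated general bounded monotone mappings in Hilbert spaces by means of the operator $(u,v)\mapsto(Fu-v,Kv+u)$. Uba et al. [20] extended this approach to uniformly convex and uniformly smooth spaces. Mendy et al. [13] considered bounded hemicontinuous monotone mappings in reflexive, smooth, strictly convex spaces.

In 2023, Belay, Zegeye and Boikanyo [1] studied the *split equality* problem: find $(u,p)\in X\times Y$ with
$$u+K_1F_1u=0,\qquad p+K_2F_2p=0,\qquad Tu=Sp,\tag{1.3}$$
where $T:X\to Z$ and $S:Y\to Z$ are bounded linear operators. Their Theorem 3.2 states that an inertial method converges strongly when the four mappings are monotone and uniformly continuous and the spaces are reflexive. It also requires a function that is strongly convex together with its conjugate. This forces $X$ and $Y$ to be isomorphic to Hilbert spaces, by Kwapień's theorem (see [12, Lemma 19]).

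We know of no earlier method that converges strongly in $C(\Omega)$ or $L^1$ under monotonicity and uniform continuity alone.

**Question 1.1.** Can (1.3) be solved by a strongly convergent method, under the assumptions of [1] on the mappings, when the spaces are not reflexive?

Theorem 3.2 gives a positive answer for solvable problems when each of $X$ and $Y$ is given as the direct sum of a space with (V) and a space with (V\*). The space $Z$ is arbitrary. Theorem 5.1 shows that, for Borel measurable methods, the restriction on the spaces cannot be dropped and uniform continuity cannot be weakened to continuity.

Our algorithm differs from that of [1]. It runs an inertial Halpern iteration on the coordinates of the unknown solution and on its distances to test points, and then locates the solution from those distances.

Several ideas are borrowed. Pairs of mutually norming spaces were used for (1.1) by Brézis and Browder [5]. The suprema in Lemma 3.1 are values of Fitzpatrick functions [7]. Recovering norm convergence from distances goes back to Kadec's renorming theorem. Lemma 2.5 is Kalton's concentration argument [10] (see also [3]), and Lemma 3.3 is a monotone counterpart of Hájek's compactness theorem for derivatives on $c_0$ [9].

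## 2. Preliminaries

We write $B_X$ for the closed unit ball and $e_n$ for the unit vectors of sequence spaces. A series $\sum h_n$ is *weakly unconditionally Cauchy* (wuC) if $h_n=Je_n$ for a bounded operator $J$ defined on $c_0$.

**Definition 2.1** ([14]). A bounded set $W\subset X^*$ is a *V-set* if $\sup_{v\in W}|\langle v,h_n\rangle|\to0$ for every wuC series $\sum h_n$ in $X$. *V\*-sets* in $X$ are defined likewise, using wuC series in $X^*$. The space $X$ has *property (V)*, respectively *(V\*)*, if all V-sets, respectively V\*-sets, are relatively weakly compact.

Both properties hold in reflexive spaces and pass to finite direct sums. The spaces $c_0$, $L^\infty$ and $C(\Omega)$, with $\Omega$ compact, have (V) [14], as do all C\*-algebras [15]. The spaces $L^1(\mu)$ have (V\*) [14], as do all weakly sequentially complete Banach lattices [18].

A topological decomposition $X=X_+\oplus X_-$ induces $X^*=X_+^*\oplus X_-^*$. Subscripts $\pm$ denote the components of vectors and mappings.

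**Definition 2.2.** A pair $F:X\to X^*$, $K:X^*\to X$ of bounded, demicontinuous, monotone mappings is *admissible* for this decomposition if $K_-:X^*\to X_-$ is weakly compact and $F_+(\cdot+u_-):X_+\to X_+^*$ is weakly compact for every $u_-\in X_-$.

**Lemma 2.1** ([17]). *If $(\mu_n)$ is bounded in $\ell_1$ and $\delta>0$, there is an infinite $N\subset\mathbb N$ with $\sum_{k\in N\setminus\{n\}}|\mu_n(k)|\le\delta$ for all $n\in N$.*

In the next two lemmas, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Lemma 2.2** ([19]). *Let $Q$ be a firmly nonexpansive mapping of a Hilbert space that has a fixed point. Every sequence with $x_{n+1}=(1-\alpha_n)Qx_n$ converges strongly to the fixed point of least norm.*

**Lemma 2.3** ([21]). *If $0\le a_{n+1}\le(1-\alpha_n)a_n+o(\alpha_n)+\gamma_n$ with $\gamma_n\ge0$ and $\sum\gamma_n<\infty$, then $a_n\to0$.*

A subspace $V\subset U^*$ *norms* $U$ if $\|u\|=\sup_{v\in B_V}\langle v,u\rangle$ for all $u\in U$.

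**Lemma 2.4.** *Let $V$ norm the Banach space $U$, let $\eta\in U^*$, and let $W\subset U$ be relatively weakly compact. There are $c_n\in\|\eta\|B_V$ with $c_n\to\eta$ uniformly on $W$.*

*Proof.* The convex set $\|\eta\|B_V$ is weak\* dense in $\|\eta\|B_{U^*}$ by the bipolar theorem. It is therefore dense for the Mackey topology. By Krein's theorem, this is the topology of uniform convergence on weakly compact sets. ∎

**Lemma 2.5** (Kalton). *Let $H$ be a uniformly continuous mapping from $MB_{c_0}$ or $MB_{\ell_\infty}$ into a Banach space $N$. Suppose that $N=\ell_1$ or that the range of $H$ is relatively weakly compact. For every $\varepsilon>0$ there are $x_j$ in the domain such that:*

(i) *$\min\operatorname{supp}x_j\to\infty$, and $\|Hx_i-Hx_j\|\le\varepsilon$ for all $i,j$;*

(ii) *some coordinate of each $x_j$ equals $M$, and in the case of $\ell_\infty$ all but finitely many do.*

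*Proof.* The mapping $H$ is bounded. The Mazur map $\ell_1\to\ell_2$ is a uniform homeomorphism between balls, so it suffices to treat a relatively weakly compact range.

Choose $k$ so that points within distance $M/k$ have images within distance $\varepsilon/3$. For $\bar n=(n_1<\dots<n_r)$, with $r=2k$ for $c_0$ and $r=k$ for $\ell_\infty$, put respectively
$$x_{\bar n}=\frac Mk\sum_{i=1}^k\mathbf 1_{(n_i,n_{k+i}]},\qquad x_{\bar n}=\frac Mk\sum_{i=1}^k\mathbf 1_{(n_i,\infty)}.$$
These vectors satisfy (ii). Moreover, $\|x_{\bar n}-x_{\bar m}\|=M/k$ whenever $n_1<m_1<\dots<n_r<m_r$.

Let $\operatorname{Lim}$ denote the iterated limit along a free ultrafilter, with the last variable taken first. Put $f(\bar n)=Hx_{\bar n}$, and let $f_0=\operatorname{Lim}f$ in the weak topology. Choose $\varphi(\bar n)\in B_{N^*}$ norming $f(\bar n)-f_0$, and let $\varphi_0=\operatorname{Lim}\varphi$ in the weak\* topology. Take the iterated limit over $n_1<m_1<\dots<n_r<m_r$ in
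$$\langle\varphi(\bar n),f(\bar n)\rangle-\langle\varphi(\bar n),f(\bar m)\rangle\le\varepsilon/3.$$
Each single limit acts on only one factor of the second term. That term therefore tends to $\langle\varphi_0,f_0\rangle=\operatorname{Lim}\langle\varphi(\bar n),f_0\rangle$. Hence $\operatorname{Lim}\|f(\bar n)-f_0\|\le\varepsilon/3$, so there are tuples with arbitrarily large $n_1$ and $\|f(\bar n)-f_0\|\le\varepsilon/2$. ∎

## 3. Main result

We work under the following assumptions.

**Conditions**

(C1) $X,Y,Z$ are real Banach spaces, and $T:X\to Z$, $S:Y\to Z$ are bounded linear operators.

(C2) $(F_1,K_1)$ and $(F_2,K_2)$ are admissible for given decompositions of $X$ and $Y$.

(C3) The solution set $\Lambda$ of (1.3) is nonempty.

(C4) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\zeta_n>0$ and $\zeta_n/\alpha_n\to0$.

(C5) Each $r_n=(r_{n,j})_{j\ge0}$ is a rational sequence that vanishes for $j>7n-7$. Every finitely supported rational sequence equals $r_n$ for infinitely many $n$.

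Condition (C5) can be met on an arbitrarily sparse infinite set of steps. At the other steps, $r_n$ may be chosen adaptively.

Put $\mathcal X=X\times Y$, $F=F_1\times F_2$, $K=K_1\times K_2$ and $D(u,p)=Tu-Sp$. The pair $(F,K)$ is admissible for $\mathcal X_\pm=X_\pm\times Y_\pm$. Give $\mathcal X=\mathcal X_+\oplus\mathcal X_-$ and $E=\mathcal X\times\mathcal X^*$ the $\ell_2$-sum norms. Let $\pi_1,\dots,\pi_4$ be the projections of $E$ onto its summands $\mathcal X_\pm$ and $\mathcal X_\pm^*$. Define
$$[(u,v),(a,b)]=\langle b,u\rangle+\langle v,a\rangle,\qquad A(a,b)=(Kb+a,\;Fa-b).$$
Then $\|z\|=\sup_{y\in B_E}[z,y]$ and $[Ay-Az,y-z]\ge0$ for all $y,z\in E$. Also,
$$\Sigma:=\{z=(u,v):Az=0,\ Du=0\}=\{(u,Fu):u\in\Lambda\}.$$

The algorithm generates vectors $g_j$ and $y_k$ in $E$. Let $\mathcal H$ be the Hilbert space of pairs $x=(t,s)$ of real sequences with finite norm
$$\|x\|^2=\sum_{j\ge0}\omega_j^2t_j^2+\sum_{k\ge1}w_k^2s_k^2,\qquad \omega_j=\frac{2^{-j}}{1+\|g_j\|},\quad w_k=\frac{2^{-k}}{1+\|y_k\|}.$$

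**Algorithm 3.1**

**Initialization.** Choose $g_0\in E\setminus\{0\}$. Put $x_0=x_1=0\in\mathcal H$ and $n=1$.

**Step 1.** Put $y_n=(a_n,b_n)=\sum_jr_{n,j}g_j$. Choose $y_n^\sharp\in B_E$ and $\varphi_n\in B_{Z^*}$ with
$$[y_n,y_n^\sharp]\ge\|y_n\|-\tfrac1n,\qquad\langle\varphi_n,Da_n\rangle\ge\|Da_n\|-\tfrac1n.$$
Let $g_{7n-6},\dots,g_{7n}$ be, in this order, $Ay_n$, $(0,D^*\varphi_n)$, $y_n^\sharp$, $\pi_1y_n,\dots,\pi_4y_n$.

**Step 2.** Let $P_n$ be the arithmetic mean of the metric projections in $\mathcal H$ onto the $2n+1$ sets defined by the individual inequalities
$$t_{7n-6}\le[Ay_n,y_n],\qquad t_{7n-5}\le0,\tag{3.1}$$
$$\sum_jr_{m,j}t_j-[y_k,y_m]\le s_k\|y_m\|\qquad(\max\{k,m\}=n).\tag{3.2}$$

**Step 3.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\zeta_n$, and compute
$$x_{n+1}=(t^n,s^n)=(1-\alpha_n)\sum_{k=1}^n2^{-k}P_k\big(x_n+\theta_n(x_n-x_{n-1})\big).$$

**Step 4.** Put $d_n(z)=\max_{l\le n}w_l(\|z-y_l\|-s_l^n)$. Output any $z_n\in E$ with $d_n(z_n)\le\min_{k\le n}d_n(y_k)$, for instance the best of $y_1,\dots,y_n$. Increase $n$ by one and return to Step 1.

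**Remark 3.1.** Each set in Step 2 is a half-space or the whole space. Each $x_n$ has finite support and involves only weights that are already known. An iteration therefore needs one value of each of the four mappings, two almost norming vectors, and finitely many linear operations, norms and pairings. No line search, resolvent or modulus of continuity is used.

The first lemma shows that a functional satisfying Minty's inequalities is represented by a solution, even though the spaces are not reflexive.

**Lemma 3.1.** *Assume (C1) and (C2). Let $U_\pm\subset\mathcal X_\pm$ and $V_\pm\subset\mathcal X_\pm^*$ be closed subspaces such that $U_+,V_+$ norm each other and $U_-,V_-$ norm each other. Put $U=U_+\oplus U_-$ and $V=V_+\oplus V_-$, and suppose that $F(U)\subset V$ and $K(V)\subset U$. Let $\xi\in V^*$ and $\eta\in U^*$ satisfy*
$$\xi(Fa-b)+\eta(Kb+a)\le\langle Fa,a\rangle+\langle b,Kb\rangle\qquad(a\in U,\ b\in V).\tag{3.3}$$
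*Then some $u\in U$ satisfies $u+KFu=0$, $\xi=u|_V$ and $\eta=Fu|_U$.*

*Proof.* We regard $U$ and $V$ as closed subspaces of $V^*$ and $U^*$. By (3.3), the numbers
$$\Phi=\sup_{a\in U}\{\xi(Fa)+\eta(a)-\langle Fa,a\rangle\},\qquad \Psi=\sup_{b\in V}\{\eta(Kb)-\xi(b)-\langle b,Kb\rangle\}$$
are finite, and $\Phi+\Psi\le0$. Put $R=\|\eta\|$.

*Step 1: $\xi|_{V_-}$ is represented by some $u_-\in U_-$.* For $t>R$, let $W_t$ be the closed absolutely convex hull of $K_-(tB_V)$. It is a weakly compact subset of $U_-$. Let $\sigma_t$ be its support function. For $h\in V_-$ with $\|h\|=t$ and $g\in RB_V$, monotonicity gives
$$\langle g,Kh\rangle\le\langle h,Kh\rangle-\langle h,Kg\rangle+\langle g,Kg\rangle\le2\sigma_t(h)+\kappa,$$
where $\kappa\ge0$ does not depend on $t$. Hence $|\eta(Kh)|\le R\|Kh\|\le2\sigma_t(h)+\kappa$. The definition of $\Psi$ now yields
$$-\xi(h)\le3\sigma_t(h)+\kappa+|\Psi|.$$
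By separation, $-\xi|_{V_-}$ lies in the convex weak\* compact set $3W_t+t^{-1}(\kappa+|\Psi|)B_{V_-^*}$. Letting $t\to\infty$ proves the claim.

*Step 2: $\eta|_{U_+}$ is represented by some $v_+\in V_+$.* The mapping $H=F_+(\cdot+u_-):U_+\to V_+$ is monotone and weakly compact. Taking $a=h+u_-$ in $\Phi$ gives
$$\xi(Hh)-\langle Hh,h\rangle+\eta(h)+\eta(u_-)\le\Phi\qquad(h\in U_+).\tag{3.4}$$
Thus $\eta(h)\le\langle Hh,h\rangle+\|\xi\|\|Hh\|+\text{const}$. The argument of Step 1, applied to $H$, proves the claim.

Put $\gamma=\xi(v_+)+\eta(u_-)$. By Lemma 2.4, there are $h_n\in\|\xi\|B_{U_+}$ converging to $\xi$ uniformly on $H(\|\xi\|B_{U_+})\cup\{v_+\}$. Inserting them in (3.4) gives $\Phi\ge\gamma$. Consequently $\Psi\le-\gamma$.

*Step 3: $\xi$ is represented by some $u\in U$.* Choose $c_n\in RB_{V_-}$ converging to $\eta$ uniformly on
$$W=K_-\big((\|v_+\|+R+1)B_V\big)\cup\{u_-\}.$$
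Fix $h\in B_V$, and put $b_n=v_++c_n+h$. Then
$$\langle b_n,Kb_n\rangle=\eta(Kb_n)+\langle h,Kb_n\rangle+o(1),\qquad \xi(b_n)=\gamma+\xi(h)+o(1).$$
Since $\Psi\le-\gamma$, it follows that
$$\liminf_n\langle h,Kb_n\rangle\ge-\xi(h).\tag{3.5}$$

Along a fixed free ultrafilter, let $c\in\mathcal X_-^*$ and $w\in\mathcal X^{**}$ be the weak\* limits of $c_n$ and $Kb_n$. Put $\tilde v=v_++c$. Since $c=\eta$ on $W$, we have $\langle c_n-c,Kb_n\rangle\to0$. Passing to the limit in $\langle b_n-g,Kb_n-Kg\rangle\ge0$ gives
$$(w-Kg)(\tilde v+h-g)\ge0\qquad\text{for all }g\in\mathcal X^*.$$
Letting $g\to\tilde v+h$ along lines shows that $w=K(\tilde v+h)$. So $Kb_n$ converges weakly to $K(\tilde v+h)$ along the ultrafilter.

The case $h=0$ shows that $u:=-K\tilde v$ belongs to $U$. By (3.5), $\langle h,K(\tilde v+h)\rangle\ge-\xi(h)$ for every $h\in B_V$. Replacing $h$ by $\pm th$ and letting $t\downarrow0$ gives $\xi=u|_V$.

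*Step 4.* We now have $\gamma=\eta(u)$, and the choice $b=b_n$ with $h=0$ shows that $\Psi\ge-\gamma$. Hence $\Phi\le\eta(u)$, that is,
$$\eta(a-u)\le\langle Fa,a-u\rangle\qquad(a\in U).$$
Letting $a\to u$ along lines shows that $\eta$ is represented by $v=Fu\in V$. The inequality $\Psi\le-\gamma$ then reads $\langle v-b,Kb+u\rangle\le0$ for all $b\in V$. In the same way, this gives $Kv+u=0$. ∎

Let $G$ be the closed linear span of the $g_j$. Let $C\subset\mathcal H$ be the set on which (3.1) and (3.2) hold for all $n$. For $z\in E$, put
$$x(z)=\big(([z,g_j])_j,\ (\|z-y_k\|)_k\big)\in\mathcal H.$$

**Lemma 3.2.** *Assume (C1), (C2) and (C5). If $z\in\Sigma$, then $x(z)\in C$. Conversely, for every $(t,s)\in C$ there is $z\in\Sigma\cap G$ with $t_j=[z,g_j]$ and $s_k\ge\|z-y_k\|$ for all $j,k$.*

*Proof.* The first assertion follows from $[Ay_n,y_n-z]\ge0$, from $Du=0$ for $z=(u,v)$, and from $[z-y_k,y_m]\le\|z-y_k\|\|y_m\|$.

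For the converse, (C5) shows that each point of $G$ is the limit of a subsequence of $(y_n)$. By Step 1 of the algorithm and demicontinuity, $G$ is invariant under $A$ and the $\pi_i$. Moreover, $\|z\|=\sup_{y\in B_G}[z,y]$ for $z\in G$. Thus $G=U\times V$, with $U$ and $V$ as in Lemma 3.1.

Let $(t,s)\in C$. Taking $k=1$ in (3.2) gives
$$\sum_jr_jt_j\le(|s_1|+\|y_1\|)\Big\|\sum_jr_jg_j\Big\|$$
for every finitely supported rational sequence $r$, and hence for every real one. So there is $\chi\in G^*$ with $\chi(g_j)=t_j$.

By (3.1) and demicontinuity, $\chi(Ay)\le[Ay,y]$ on $G$. Writing $\chi(a,b)=\eta(a)+\xi(b)$, we see that this is (3.3). Lemma 3.1 gives $\chi=[z,\cdot\,]$ for some $z=(u,Fu)\in G$ with $Az=0$.

By (3.1), $\langle\varphi_n,Du\rangle\le0$ for all $n$. Along a subsequence with $y_n\to z$, these numbers tend to $\|Du\|$. Hence $z\in\Sigma$. Finally, (3.2) gives $[z-y_k,y]\le s_k\|y\|$ for all $y\in G$. Since $G\ne\{0\}$, we obtain $s_k\ge\|z-y_k\|$. ∎

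**Theorem 3.1.** *Assume (C1)–(C5). The outputs $z_n$ of Algorithm 3.1 converge strongly to $\big((\bar u,\bar p),(F_1\bar u,F_2\bar p)\big)$ for some $(\bar u,\bar p)\in\Lambda$.*

*Proof.* Fix a run of the algorithm. By (C3) and Lemma 3.2, the closed convex set $C$ is nonempty. Let $x^*$ be its element of least norm. The second part of Lemma 3.2 provides $\bar z\in\Sigma\cap G$ such that $x(\bar z)\in C$ and $\|x(\bar z)\|\le\|x^*\|$. Hence $x^*=x(\bar z)$.

The mapping $Q=\sum_{k\ge1}2^{-k}P_k$ is a convex combination, with positive weights, of projections onto sets with intersection $C$. It is therefore firmly nonexpansive, and its fixed point set is $C$. By Lemma 2.2, the sequence defined by $\hat x_1=0$ and $\hat x_{n+1}=(1-\alpha_n)Q\hat x_n$ converges to $x^*$. The vectors $P_k\hat x_n$ are bounded by a constant $\kappa$, so
$$\|x_{n+1}-\hat x_{n+1}\|\le(1-\alpha_n)\|x_n-\hat x_n\|+\zeta_n+\kappa2^{-n}.$$
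Lemma 2.3 gives $\varepsilon_n:=\|x_{n+1}-x^*\|\to0$. In particular,
$$w_l\big|s_l^n-\|\bar z-y_l\|\big|\le\varepsilon_n\qquad\text{for all }l.$$

Since $w_l\le1$, we obtain $d_n(z_n)\le d_n(y_k)\le\|y_k-\bar z\|+\varepsilon_n$ for $n\ge k$. The $y_k$ are dense in $G$, so $\limsup d_n(z_n)\le0$. For each fixed $l$, this gives $\limsup\|z_n-y_l\|\le\|\bar z-y_l\|$. Therefore
$$\limsup_n\|z_n-\bar z\|\le2\inf_l\|\bar z-y_l\|=0.\qquad∎$$

We next show that uniform continuity makes admissibility automatic. Note that a mapping that is uniformly continuous on bounded sets is bounded.

**Lemma 3.3.** *If $X$ has (V), then every monotone $F:X\to X^*$ that is uniformly continuous on bounded sets is weakly compact.*

*Proof.* We first prove a claim for such an $F$ on an arbitrary Banach space $X$.

*Claim.* Let $J:c_0\to X$ be a bounded operator, and suppose that $X=c_0$ or that $FJ$ is weakly compact. Then $\sup_{\|a\|\le R}|\langle Fa,Je_n\rangle|\to0$ for every $R>0$.

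Suppose not. We may assume that $\|J\|\le1$. After passing to a subsequence of the $Je_n$, changing signs and using Lemma 2.1, we obtain $\delta>0$ and $a_n\in RB_X$ with
$$\langle Fa_n,Je_n\rangle\ge2\delta,\qquad\sum_{k\ne n}|\langle Fa_n,Je_k\rangle|\le\delta.\tag{3.6}$$
Let $\kappa=\sup_{\|a\|\le R}\|Fa\|$ and $M\ge1$. Apply Lemma 2.5 to $FJ$ with $\varepsilon=1/M$, and put $f_j=FJx_j$. Since $Jx_j\to0$ weakly,
$$\langle f_j,Jx_j\rangle\le\langle f_1,Jx_j\rangle+1\le2$$
for large $j$. For these $j$, monotonicity gives
$$\langle Fa,Jx_j\rangle+\langle f_j,a\rangle\le\kappa R+2\qquad(\|a\|\le R).\tag{3.7}$$
Fixing $a$ and letting $j\to\infty$ shows that $R\|f_1\|\le\kappa R+2+R$. Hence $R\|f_j\|\le\kappa R+2+2R$ for all $j$.

Now take $a=a_n$ in (3.7), where $x_j(n)=M$. By (3.6),
$$\delta M\le\langle Fa_n,Jx_j\rangle\le2\kappa R+2R+4.$$
This is false for large $M$, and the claim follows.

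Let $J,J':c_0\to X$ be any bounded operators, and put $\tilde J(x,x')=Jx+J'x'$. The mapping $\tilde J^*F\tilde J$ on $c_0\oplus c_0\cong c_0$ is monotone and uniformly continuous on bounded sets. The first case of the claim gives
$$\sup_{\|x\|\le R}|\langle FJx,J'e_n\rangle|\to0.$$
Thus $FJ(RB_{c_0})$ is a V-set, and $FJ$ is weakly compact by (V). The second case of the claim now applies to every $J$. So $F(RB_X)$ is a V-set, and (V) completes the proof. ∎

**Lemma 3.4.** *Let $X$ be any Banach space. A monotone $K:X^*\to X$ that is uniformly continuous on bounded sets maps bounded sets to V\*-sets.*

*Proof.* Otherwise, as in (3.6), there are $\delta>0$, a wuC series $\sum h_n$ in $X^*$ and a bounded sequence $(b_n)$ with
$$\langle h_n,Kb_n\rangle\ge2\delta,\qquad\sum_{k\ne n}|\langle h_k,Kb_n\rangle|\le\delta.$$
The operator $J_*u=(\langle h_n,u\rangle)_n$ is bounded from $X$ to $\ell_1$. Let $J:\ell_\infty\to X^*$ be its adjoint, and let $v$ be a weak\* cluster point of $(b_n)$.

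Apply Lemma 2.5 to $Hx=J_*K(v+Jx)$ on $MB_{\ell_\infty}$, with $\varepsilon=1/M$. For large $j$, the vectors $x=x_j$ and $f=K(v+Jx)$ satisfy $\langle Jx,f\rangle=\langle x,Hx\rangle\le2$. For all large $n$ we have $x(n)=M$, so monotonicity gives
$$\delta M\le\langle Jx,Kb_n\rangle\le\langle b_n-v,Kb_n\rangle-\langle b_n-v,f\rangle+2.$$
Since $f\in X$, the middle term on the right tends to zero along a subsequence. Thus $\delta M\le\sup_n\langle b_n-v,Kb_n\rangle+2$ for every $M$, a contradiction. ∎

**Theorem 3.2.** *Let $X=X_+\oplus X_-$ and $Y=Y_+\oplus Y_-$, where $X_+,Y_+$ have (V) and $X_-,Y_-$ have (V\*); zero summands are allowed. Let $F_1,K_1,F_2,K_2$ be monotone and uniformly continuous on bounded sets. Assume (C1) and (C3)–(C5). Then the outputs of Algorithm 3.1 converge strongly to $\big((\bar u,\bar p),(F_1\bar u,F_2\bar p)\big)$ for some $(\bar u,\bar p)\in\Lambda$.*

*Proof.* Let $(F,K)$ be either of the two pairs. Each $F_+(\cdot+u_-)$ is monotone, so it is weakly compact by Lemma 3.3. Bounded operators map V\*-sets to V\*-sets, so $K_-$ is weakly compact by Lemma 3.4 and (V\*). Thus (C2) holds, and Theorem 3.1 applies. ∎

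Taking one summand to be zero in Theorem 3.1 gives a result for arbitrary spaces.

**Corollary 3.1.** *Assume (C1) and (C3)–(C5). Let the four mappings be bounded, demicontinuous and monotone, and let one mapping of each pair be weakly compact. Then the conclusion of Theorem 3.1 holds for the corresponding trivial decompositions.*

In reflexive spaces, everywhere defined hemicontinuous monotone mappings are demicontinuous [22, Proposition 26.4]. The corollary therefore covers the monotone problems considered in [1] and [13].

**Remark 3.2.** In Theorem 3.2, neither mapping of a pair need be weakly compact. On $c_0\oplus\ell_1$, an example is $F(x,y)=(y,-x)$ and $K(v,w)=\big((\sum_{k\ge n}v_k)_n,0\big)$.

## 4. Application

**4.1. Special cases.** Under the hypotheses of Theorem 3.2, the choice $Y=Z=\{0\}$ gives the single equation (1.1). The choice $X=Y=Z$ and $T=S=I$ gives common solutions of two equations. The choice $Y=Z$ and $S=I$ gives the split problem with constraint $Tu=p$.

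**4.2. Systems of integral equations.** Let $\Omega\subset\mathbb R^N$ be compact, and let $X=C(\Omega;\mathbb R^d)$. In (1.2), let $f$, $g$ and the matrix kernel $k$ be continuous. Assume that each $f(s,\cdot)$ is monotone, and that $\sum_{i,j}x_i\cdot k(t_i,t_j)x_j\ge0$ for all finite families $t_i\in\Omega$, $x_i\in\mathbb R^d$. Then
$$Fu=f(s,u(s))\,ds,\qquad K\mu=\int_\Omega k(\cdot,s)\,d\mu(s)-g$$
are monotone and uniformly continuous on bounded sets. For $K$, monotonicity follows by approximating $\mu$ with discrete measures. Theorem 3.2 gives the following.

**Corollary 4.1.** *Suppose that two such systems, coupled by $Tu=Sp$ with $T,S$ bounded linear, have a solution. Under (C4) and (C5), the $(u,p)$-components of the outputs of Algorithm 3.1 converge uniformly to a solution.*

No growth condition on $f$ and no symmetry of $k$ is needed. The coupling may be a point condition such as $u(t_0)=p(t_1)$.

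## 5. Counterexamples

Let $X$ and $X^*$ be separable, and let $K$ be fixed and known. A *Borel method* for (1.1) chooses query points $a_n\in X$ and outputs $u_n\in X$ as Borel functions of $Fa_1,\dots,Fa_{n-1}$. Algorithm 3.1 is such a method when its free choices follow Borel rules.

**Theorem 5.1.** *In each case below there is a bounded linear monotone $K$ for which no Borel method converges strongly to a solution of (1.1) for all $F$ in the stated class that make (1.1) solvable.*

(a) *$X$ is a suitable separable space with separable dual, and $F$ is Lipschitz and monotone.*

(b) *$X=c_0\oplus\ell_2$, which has (V), and $F$ is bounded, continuous and monotone.*

*Proof.* Let $\Delta=\{v\in\ell_1:v\ge0,\ \sum v_n=1\}$. As in Gossez's example [8], we use a summation operator, $(Lx)_n=\sum_{k\le n}x_k$. It satisfies
$$\langle Lx,x\rangle=\tfrac12\Big(\sum x_n\Big)^2+\tfrac12\|x\|_2^2\qquad(x\in\ell_1).\tag{5.1}$$
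In each case we construct $K$, a mapping $F_0$ in the stated class, and a continuous affine map $\rho:X\to\ell_2$. They will have the property that the solution set $\Sigma_0$ of $u+KF_0u=0$ satisfies
$$\{\rho(u):u\in\Sigma_0,\ \rho(u)\ge0\}=\Delta.\tag{5.2}$$

*Construction for (a).* Let $cs$ be the space of convergent series, normed by $\|Lx\|_\infty$. Let $X_0=(\ell_1,cs)_{1/2,2}$, a version of the Pisier–Xu space [16]. The operator $L$ maps $\ell_1$ isomorphically onto $bv=cs^*$, and $cs$ isomorphically onto $c$, which is the closure of $bv$ in $\ell_\infty$. By the symmetry, density and duality theorems of real interpolation [2, Theorems 3.4.1, 3.4.2, 3.7.1], $\ell_1$ is dense in $X_0$ and
$$X_0^*=(\ell_\infty,bv)_{1/2,2}=(bv,c)_{1/2,2}=L(X_0).$$
So $L:X_0\to X_0^*$ is an isomorphism. By density, (5.1) holds on $X_0$ and the inclusion $\iota:X_0\to\ell_2$ is bounded.

On $X=X_0\oplus\ell_2$, define the isomorphism $\tilde L(x,w)=(Lx-\iota^*w,\,w/2)$ onto $X^*$. Then
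$$\langle\tilde L(x,w),(x,w)\rangle=\tfrac12\Big(\sum x_n\Big)^2+\tfrac12\|x-w\|_2^2.$$
Put $K=\tilde L^{-1}$, and define $F_0$ by $\langle F_0u,u'\rangle=\langle\tilde Lu',u\rangle$. Both are linear and monotone. The set $\Sigma_0$ is the kernel of the positive symmetric operator $\tilde L+F_0$, so
$$\Sigma_0=\Big\{(x,x):x\in X_0,\ \sum x_n=0\Big\}.$$
Thus (5.2) holds with $\rho(x,w)=w+e_1$.

*Construction for (b).* For $x\in c_0$, put $\lambda=\sup_kx_k-1$. Define $v=\Gamma x\in\Delta$ by
$$(Lv)_n=\Big(\max_{k\le n}x_k-\lambda\Big)_+.$$
The mapping $\Gamma$ is continuous into $\ell_1$, because coordinatewise convergence within $\Delta$ implies norm convergence. Also, $\Gamma(Lv-\mathbf 1)=v$ for all $v\in\Delta$.

We have $x_n-(Lv)_n\le\lambda$, with equality whenever $v_n>0$. Hence $\langle v'-v,x-Lv\rangle\le0$ for all $v'\in\Delta$. Adding two such inequalities and using (5.1) gives
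$$\langle\Gamma x-\Gamma x',x-x'\rangle\ge\tfrac12\|\Gamma x-\Gamma x'\|_2^2.$$
It follows that $F_0(x,w)=(\Gamma x,\,w/2-\Gamma x)$ is monotone. Define
$$K(v,h)=\Big(\Big(\sum_{k\ge n}v_k\Big)_n+2h,\ 2h\Big).$$
Then $\langle(v,h),K(v,h)\rangle=\frac12(\sum v_n)^2+\frac12\|v+2h\|_2^2\ge0$. The second component of $u+KF_0u=0$ says that $w=\Gamma x$, and the first then says that $x=Lw-\mathbf 1$. So $\Sigma_0=\{(Lv-\mathbf 1,v):v\in\Delta\}$, and (5.2) holds with $\rho(x,w)=w$.

*Encoding trees.* Index the coordinates of $\rho$ by the finite sequences $\nu$ of positive integers. For a tree $\tau$ of such sequences, consider the inequalities
$$\rho_\nu\ge0,\qquad\rho_\emptyset\le\tfrac12,\qquad\sum_{i\le m}\rho_{\nu^\frown i}\le\tfrac12\rho_\nu\quad(\text{all }\nu,m),\qquad\rho_\nu\le0\quad(\nu\notin\tau).$$
Let $C_\tau$ be the set of points of $\Sigma_0$ that satisfy them.

At a point of $C_\tau$, the coordinates at level $k$ have sum at most $2^{-k-1}$. By (5.2) the total is $1$, so equality holds at every level. Thus $\rho_\emptyset=1/2$, and each node with a positive coordinate has a child with a positive coordinate. Hence $\tau$ has an infinite branch. Conversely, putting mass $2^{-k-1}$ at level $k$ of an infinite branch gives a point of $C_\tau$ by (5.2).

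Enumerate all the possible inequalities, independently of $\tau$, as $\lambda_j(u)\le0$. Scale the affine functions $\lambda_j$ so that their Lipschitz constants and the numbers $|\lambda_j(0)|$ are at most $2^{-j}$. Let $\psi_\tau$ be the sum of $\frac12(\lambda_j)_+^2$ over the inequalities belonging to $\tau$. Then $F_\tau=F_0+\nabla\psi_\tau$ lies in the stated class, and $F_\tau u$ is jointly continuous in $(\tau,u)$.

Suppose that $\bar u\in C_\tau$. Then $\nabla\psi_\tau(\bar u)=0$, so $\bar u$ solves $u+KF_\tau u=0$. If $u$ is any solution, monotonicity of $K$ gives $\langle F_\tau u-F_\tau\bar u,u-\bar u\rangle\le0$. Monotonicity of $F_0$ and convexity of $\psi_\tau$ then give
$$\psi_\tau(u)\le\langle\nabla\psi_\tau(u),u-\bar u\rangle\le0.$$
So $\nabla\psi_\tau(u)=0$ and $u\in C_\tau$.

For a Borel method applied to $F_\tau$, each output $u_n(\tau)$ is a Borel function of $\tau$. The relation $u\in C_\tau$ is closed. Hence the set of trees for which $(u_n(\tau))$ converges to a point of $C_\tau$ is Borel. If the method succeeded on every solvable instance, this would be the set of trees with an infinite branch. That set is not Borel [11, Theorem 27.1]. ∎

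## 6. Conclusions

Solvable split equality Hammerstein problems with monotone mappings that are uniformly continuous on bounded sets admit an explicit strongly convergent method whenever $X$ and $Y$ are given as direct sums of spaces with (V) and (V\*). For Borel methods, the statement fails in general separable spaces, and it fails in $c_0\oplus\ell_2$ for bounded continuous mappings.

Algorithm 3.1 stores all its test points and samples a separable subspace densely, so we make no claim about its efficiency. We leave open an exact description of the spaces in which a strongly convergent method exists, and in particular whether all Banach lattices are among them.
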